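\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{{\mathcal{U}}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of linear convergence for mirror extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Dai showed that the mirror extrapolation method solves relatively Lipschitz and relatively restricted monotone variational inequalities (VI) at the linear rate $\sqrt{1+\kappa^2}-\kappa$. We give a short proof of their theorem for all admissible step parameters, subgradient choices and mirror functions. The proof rests on a sequence of estimate functions. Relative Lipschitzness bounds these functions from below, by a two-line induction that does not involve the update rule. The update rule and monotonicity make their values at a solution nonincreasing. No error terms have to be summed or absorbed. The argument also lowers the constant in the linear bound from $2+1/\kappa$ to less than $2$, and it applies to Bregman forward-reflected-backward splitting.
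\end{abstract}

\section{Introduction}

Variational inequalities (VI) provide a common language for constrained optimization and saddle-point problems. Korpelevich's extragradient (EG) method \cite{Kor} and its non-Euclidean versions \cite{Nem,Nes} solve them with two operator evaluations per iteration. Following Popov \cite{Pop}, extrapolation (EP) methods save one evaluation by reusing the previous one. Examples are the forward-reflected-backward splitting of Malitsky and Tam \cite{MT} and the operator EP method of Kotsalis, Lan and Li \cite{KLL}.

Zhang and Dai \cite{ZD} collected many such schemes into two frameworks, mirror EG and mirror EP, and studied them under the relative Lipschitzness of Cohen, Sidford and Tian \cite{CST}. Our subject is their main result \cite[Theorem 4]{ZD}, the linear convergence of mirror EP. It improves the rate $1/(1+\kappa)$ of \cite{KLL} to $\sqrt{1+\kappa^2}-\kappa$ under weaker assumptions, where $\kappa$ is the ratio of the monotonicity constant to the Lipschitz constant.

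We know of two ways to prove results of this type. The authors of \cite{KLL,ZD} sum a weighted recursion and then estimate the accumulated error and a boundary term. The authors of \cite{MT} use a Lyapunov function with two correction terms; a relatively Lipschitz version, without the linear rate, appears in \cite[Proposition 4.2]{Zha}. In both approaches one splits the extrapolation term, bounds a cross term involving three consecutive iterates, and cancels the result against distances between iterates. A second Lipschitz estimate is then needed to recover the distance to the solution.

Can this bookkeeping be avoided? We show that it can, if the potential is treated as a function on the whole feasible set. Its lower bound then propagates by itself: evaluated at the next iterate, the bound at step $k$ is just what relative Lipschitzness needs to give the bound at step $k+1$. The decrease of the potential requires no Lipschitz estimate at all. The resulting proof consists of Lemma \ref{lem} and the two chains of inequalities in the proof of Theorem \ref{thlin}. It uses no outside result.

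Several ingredients are borrowed. Estimate functions for strongly monotone VIs are due to Nesterov and Scrimali \cite{NS}, whose method takes two steps per iteration. They were adapted to single-call dual averaging schemes in \cite{SZZJM,SD}. The closest construction is that of Song and Diakonikolas \cite{SD}, where consecutive functions also agree at the new iterate, but where a sequence of error terms remains to be bounded. Evaluating an induction hypothesis at the next iterate is familiar from the be-the-leader argument in online learning \cite{KV}. The relation to the Lyapunov function of \cite{MT} is described in Remark \ref{remcomp}.

Section 2 fixes notation, and Section 3 states the problem and the assumptions. Section 4 recalls the method and defines the estimate functions. The proofs are in Section 5, and Section 6 concludes. The Appendix briefly derives the mirror EG bounds of \cite{ZD}, which the main text does not use.

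\section{Preliminaries}

\subsection{Notation}
We work in $\RR^d$ with an inner product $\langle\cdot,\cdot\rangle$, a norm $\|\cdot\|$ and its dual norm $\|\cdot\|_*$. Throughout, $\omega:\RR^d\to\RR\cup\{+\infty\}$ is proper, lower semicontinuous and convex, with subdifferential $\partial\omega$ and conjugate $\omega^*$. It need not be differentiable or strongly convex.

\subsection{Bregman distance tools}
\begin{definition}
The Bregman distance associated with a point $v$ and a subgradient $v^*\in\partial\omega(v)$ is
$$D_\omega^{v^*}(u,v):=\omega(u)-\omega(v)-\langle v^*,u-v\rangle\geqslant 0.$$
\end{definition}
If $h=\omega-\langle\zeta,\cdot\rangle+c$ for a vector $\zeta$ and a constant $c$, the definition can be rewritten as
\begin{equation}\label{expand}
h(u)=h(v)+D_\omega^{v^*}(u,v)+\langle v^*-\zeta,u-v\rangle .
\end{equation}
This is a form of the usual three-point identity.

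\section{The problem formulation and assumptions}

Let $\cU\subset\RR^d$ be nonempty, closed and convex, with $\partial\omega(u)\neq\emptyset$ for all $u\in\cU$, and let $F:\cU\to\RR^d$. We write $\cU_s$ for the set of points $\hat u\in\cU$ satisfying
$$\langle F(\hat u),u-\hat u\rangle\geqslant 0,\quad\forall u\in\cU.$$
The two assumptions below are those of \cite{ZD}.

\begin{assumption}[relative Lipschitzness]\label{lip}
There is $\lambda>0$ such that, for all $u,v,z\in\cU$, $u^*\in\partial\omega(u)$ and $v^*\in\partial\omega(v)$,
$$\langle F(v)-F(u),v-z\rangle\leqslant\lambda D_\omega^{u^*}(v,u)+\lambda D_\omega^{v^*}(z,v).$$
\end{assumption}

\begin{assumption}[relatively restricted monotonicity]\label{mono}
There is $\mu\geqslant0$ such that, for all $\hat u\in\cU_s$, $u\in\cU$ and $u^*\in\partial\omega(u)$,
$$\langle F(u),u-\hat u\rangle\geqslant 2\mu D_\omega^{u^*}(\hat u,u).$$
\end{assumption}

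\section{Algorithmic framework}

\subsection{The mirror EP method}
As in \cite{ZD}, we suppose that $\omega^*$ is differentiable and $\nabla\omega^*(\RR^d)\subset\cU$, so that all iterates are feasible. Given $u_{-1}=u_0\in\cU$, $u_0^*\in\partial\omega(u_0)$, step sizes $\alpha_k>0$ and extrapolation parameters $\beta_k\geqslant0$, the method reads
\begin{subequations}\label{MEP}
\begin{align}
&\xi_k=\alpha_kF(u_k)+\alpha_k\beta_k(F(u_k)-F(u_{k-1})),\\
&u_{k+1}=\nabla\omega^*(u_k^*-\xi_k),\quad u_{k+1}^*\in\partial\omega(u_{k+1}),\\
\label{MEPc}&\langle u_{k+1}^*-u_k^*+\xi_k,u-u_{k+1}\rangle\geqslant0,\quad\forall u\in\cU.
\end{align}
\end{subequations}
Any subgradient satisfying \eqref{MEPc} is allowed. The parameter conditions of \cite{ZD} involve weights $\gamma_k>0$:
\begin{subequations}\label{par}
\begin{align}
\label{p1}&\alpha_k\beta_k\gamma_k=\alpha_{k-1}\gamma_{k-1},&&k\geqslant1,\\
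\label{p2}&\gamma_k\leqslant\gamma_{k-1}(1+2\mu\alpha_{k-1}),&&k\geqslant1,\\
\label{p3}&\lambda(\alpha_k+\alpha_k\beta_k)\leqslant1,&&k\geqslant0.
\end{align}
\end{subequations}
We omit their fourth condition, $1+2\mu\alpha_k-\lambda\alpha_k\geqslant0$, because it follows from \eqref{p3}.

\subsection{Estimate functions}
Denote
$$a_k:=\alpha_k\gamma_k,\qquad D_k(u):=D_\omega^{u_k^*}(u,u_k),\qquad \ell_k(u):=\langle F(u_k),u-u_k\rangle.$$
We define functions $m_k$ on $\cU$ by $m_0:=\gamma_0D_0$ and
\begin{equation}\label{model}
m_{k+1}:=\gamma_{k+1}D_{k+1}+p_k,\qquad p_k(u):=m_k(u_{k+1})+a_k\langle F(u_{k+1})-F(u_k),u-u_{k+1}\rangle.
\end{equation}
The slope of the affine function $p_k$ is the weighted extrapolation term of the next step. Its constant makes $m_{k+1}$ and $m_k$ agree at $u_{k+1}$.

To see where this definition comes from, take $u_{k+1}^*=u_k^*-\xi_k$ and equality in \eqref{p2}. Then \eqref{upper} below is an equality, and $m_{k+1}=m_k+a_k(\ell_{k+1}+2\mu D_{k+1})$. Thus each step adds a function that is nonpositive at every solution, as in \cite{NS}.

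\section{Convergence analysis}

Both convergence rates follow from one lemma, which bounds $p_k$ from each side.

\begin{lemma}\label{lem}
Let $\{u_k\}$ be generated by \eqref{MEP}. Under Assumption \ref{lip}, \eqref{p1} and \eqref{p3}, the following inequalities hold on $\cU$ for every $k\geqslant0$:
\begin{align}
\label{lower}p_k&\geqslant-\lambda a_kD_{k+1},\\
\label{upper}p_k+\gamma_kD_{k+1}&\leqslant m_k+a_k\ell_{k+1}.
\end{align}
\end{lemma}

\begin{proof}
Suppose that $m_k\geqslant\lambda a_kD_k$ on $\cU$, which is true for $k=0$ by \eqref{p3}. Using this at the point $u_{k+1}$, and then Assumption \ref{lip}, we get
$$p_k(u)\geqslant a_k\big[\lambda D_k(u_{k+1})+\langle F(u_{k+1})-F(u_k),u-u_{k+1}\rangle\big]\geqslant-\lambda a_kD_{k+1}(u).$$
Hence $m_{k+1}\geqslant(\gamma_{k+1}-\lambda a_k)D_{k+1}\geqslant\lambda a_{k+1}D_{k+1}$ by \eqref{p1} and \eqref{p3}, and \eqref{lower} follows by induction.

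By \eqref{model} and \eqref{p1}, or by $u_{-1}=u_0$ when $k=0$, the function $(m_k+a_k\ell_k)/\gamma_k$ equals $\omega-\langle u_k^*-\xi_k,\cdot\rangle$ up to a constant. So \eqref{expand} at $v=u_{k+1}$ and \eqref{MEPc} give
$$m_k(u)+a_k\langle F(u_k),u-u_{k+1}\rangle\geqslant m_k(u_{k+1})+\gamma_kD_{k+1}(u).$$
By the definition of $p_k$, this is \eqref{upper}.
\end{proof}

With unit weights, we obtain the sublinear rate of \cite[Theorem 3]{ZD}.

\begin{theorem}\label{thsub}
Let $F$ be monotone and satisfy Assumption \ref{lip}. Let $\{u_k\}$ be generated by \eqref{MEP}, where \eqref{p1} and \eqref{p3} hold with $\gamma_k\equiv1$. Put $s_t:=\sum_{k=0}^t\alpha_k$ and $\tilde u_t:=s_t^{-1}\sum_{k=0}^t\alpha_ku_{k+1}$. Then
$$\langle F(u),\tilde u_t-u\rangle\leqslant D_0(u)/s_t,\quad\forall u\in\cU,\ t\geqslant0.$$
\end{theorem}

\begin{proof}
Monotonicity and \eqref{upper} give $\alpha_k\langle F(u),u_{k+1}-u\rangle\leqslant-\alpha_k\ell_{k+1}(u)\leqslant m_k(u)-m_{k+1}(u)$. Sum over $k$, and note that $m_{t+1}\geqslant(1-\lambda\alpha_t)D_{t+1}\geqslant0$ by \eqref{lower}.
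\end{proof}

We now turn to the main result, \cite[Theorem 4]{ZD}.

\begin{theorem}\label{thlin}
Let Assumptions \ref{lip} and \ref{mono} hold, and let $\{u_k\}$ be generated by \eqref{MEP} with parameters satisfying \eqref{par}. Then, for all $\hat u\in\cU_s$ and $t\geqslant0$,
\begin{equation}\label{rate}
\gamma_t(1+2\mu\alpha_t-\lambda\alpha_t)\,D_\omega^{u_{t+1}^*}(\hat u,u_{t+1})\leqslant\gamma_0D_\omega^{u_0^*}(\hat u,u_0).
\end{equation}
Suppose further that $\kappa:=\mu/\lambda>0$, and put $q:=\sqrt{1+\kappa^2}-\kappa$. Among the constant parameters $\alpha_k\equiv\alpha$, $\beta_k\equiv\beta$ allowed by \eqref{par}, the smallest rate $\gamma_{k-1}/\gamma_k$ is $q$. It is attained exactly at $\beta=q$, $\alpha=\frac1{\lambda(1+q)}$, and then
\begin{equation}\label{best}
D_\omega^{u_{t+1}^*}(\hat u,u_{t+1})\leqslant(1+q)\,q^{t+1}D_\omega^{u_0^*}(\hat u,u_0).
\end{equation}
\end{theorem}

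\begin{proof}
Evaluate all functions at $\hat u$, where Assumption \ref{mono} reads $\ell_{k+1}\leqslant-2\mu D_{k+1}$. By \eqref{upper} and \eqref{p2},
$$m_k\geqslant(\gamma_k+2\mu a_k)D_{k+1}+p_k\geqslant m_{k+1}.$$
Together with \eqref{lower}, this gives \eqref{rate}:
$$\gamma_0D_0=m_0\geqslant m_t\geqslant(\gamma_t+2\mu a_t)D_{t+1}+p_t\geqslant(\gamma_t+2\mu a_t-\lambda a_t)D_{t+1}.$$

For constant parameters, \eqref{p1} says that $\gamma_{k-1}/\gamma_k=\beta$, and \eqref{p2}--\eqref{p3} become
$$\frac1\beta-1\leqslant2\mu\alpha\leqslant\frac{2\kappa}{1+\beta}.$$
Such an $\alpha>0$ exists if and only if $1-\beta^2\leqslant2\kappa\beta$, that is, $\beta\geqslant q$. At $\beta=q$ both inequalities must be equalities. Then $1+2\mu\alpha-\lambda\alpha=\frac1q-\frac1{1+q}=\frac1{q(1+q)}$ and $\gamma_0/\gamma_t=q^t$, so \eqref{rate} becomes \eqref{best}.
\end{proof}

\begin{remark}[comparison of statements]
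Put $\theta_0:=(\kappa-1+\sqrt{1+\kappa^2})/\kappa$. Since $1/q=1+\kappa\theta_0$, the optimal parameters are $\alpha=\frac{\theta_0}{2\lambda}$ and $\beta=\frac1{1+\kappa\theta_0}$, as in \cite{ZD}. The constant $1+q<2$ in \eqref{best} replaces their $2+1/\kappa$.

In \cite{ZD} the bounds are printed for every $u\in\cU$. The proof there applies Assumption \ref{mono} with $u$ as the solution, so $u\in\cU_s$ is meant. This restriction is necessary. For $\cU=\RR$, $F(u)=u$, $\omega(u)=u^2/2$ and $u_0=0$, all iterates vanish, and $D_{t+1}(1)=1/2$ does not decay.
\end{remark}

\begin{remark}[comparison of proofs]\label{remcomp}
With weights inserted, the Lyapunov function of \cite{MT,Zha} is
$$\gamma_kD_k(\hat u)+a_{k-1}\langle F(u_k)-F(u_{k-1}),\hat u-u_k\rangle+\lambda a_{k-1}D_{k-1}(u_k).$$
This is $m_k(\hat u)$ with the constant $m_{k-1}(u_k)$ replaced by its lower bound. After that replacement, the decrease no longer follows from the update rule and monotonicity alone. One has to isolate and bound $\langle F(u_k)-F(u_{k-1}),u_k-u_{k+1}\rangle$, and then bound the Lyapunov function from below by a separate estimate. The induction for \eqref{lower} does both jobs at once. When unrolled, it uses the same instances of Assumption \ref{lip} as the proof in \cite{ZD}. What it removes is the recursion of \cite[Lemma 7]{ZD}, the estimates of the error sum and the boundary term, and the rearrangement of weighted sums.
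\end{remark}

\begin{remark}[inclusions]\label{reminc}
The proof of \eqref{lower} is valid for arbitrary points $u_k\in\cU$ and subgradients $u_k^*$, so the update rule can be changed. Let $A:\cU\rightrightarrows\RR^d$, and suppose that the iterates satisfy the Bregman forward-reflected-backward rule
$$u_k^*-\xi_k-u_{k+1}^*=\alpha_kv_{k+1},\qquad v_{k+1}\in A(u_{k+1}).$$
By \eqref{expand}, \eqref{upper} holds with equality once $\ell_{k+1}$ is replaced there by $\langle F(u_{k+1})+v_{k+1},\cdot-u_{k+1}\rangle$. Hence, under Assumption \ref{lip} and the same parameter conditions, \eqref{rate} and \eqref{best} hold at every $\hat u\in\cU$ such that
$$\langle F(u)+v,u-\hat u\rangle\geqslant2\mu D_\omega^{u^*}(\hat u,u),\quad\forall u\in\cU,\ v\in A(u),\ u^*\in\partial\omega(u).$$
This is a relative version of the linear convergence in \cite{MT}, which was asked for in \cite[Section 6]{ZD}. Taking $A$ to be a subdifferential covers composite VIs. For composite problems under ordinary Lipschitz continuity, see \cite{JM}.
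\end{remark}

\section{Conclusion}
We derived the linear convergence of mirror EP from two independent properties of an estimate function. It is bounded from below because of relative Lipschitzness, and it decreases at a solution because of the update rule and monotonicity. The rate $q$ is the best that \eqref{par} certifies for constant parameters. We have not shown that it is the exact worst-case rate of the method, and we leave this question for future work.

\section*{Appendix}
For completeness, we derive \cite[Theorems 1 and 2]{ZD} from \eqref{expand}, with a corrected constant in the second. The argument is the standard one of \cite{Nem,CST}. With $u_{k,1}^*,u_{k,2}^*\in\partial\omega(u_k)$, the mirror EG method is
$$\bar u_k=\nabla\omega^*\big(u_{k,1}^*-\tfrac{\alpha_k}\beta F(u_k)\big),\qquad u_{k+1}=\nabla\omega^*\big(u_{k,2}^*-\alpha_kF(\bar u_k)\big),$$
where the subgradients satisfy, for all $u\in\cU$,
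\begin{equation}\label{EGc}
\langle u_{k,2}^*-u_{k,1}^*,u-u_k\rangle\leqslant0,\qquad\langle u_{k+1,2}^*-u_{k,2}^*+\alpha_kF(\bar u_k),u-u_{k+1}\rangle\geqslant0.
\end{equation}
Let Assumption \ref{lip} hold and let $0<\lambda\alpha_k\leqslant\beta\leqslant1$. Write $D_{k,i}:=D_\omega^{u_{k,i}^*}(\cdot,u_k)$ and $\bar\ell_k:=\langle F(\bar u_k),\cdot-\bar u_k\rangle$. Since $\bar u_k^*:=u_{k,1}^*-\frac{\alpha_k}\beta F(u_k)$ belongs to $\partial\omega(\bar u_k)$, \eqref{expand} and Assumption \ref{lip} give
$$\beta D_{k,1}(u)+\alpha_k\bar\ell_k(u)=\beta D_{k,1}(\bar u_k)+\beta D_\omega^{\bar u_k^*}(u,\bar u_k)+\alpha_k\langle F(\bar u_k)-F(u_k),u-\bar u_k\rangle\geqslant0$$
on $\cU$. The first condition in \eqref{EGc} says that $D_{k,1}\leqslant D_{k,2}$, so $\beta D_{k,2}+\alpha_k\bar\ell_k\geqslant0$ as well. The second condition and \eqref{expand} now yield
\begin{equation}\label{EGrec}
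D_{k,2}(u)+\alpha_k\bar\ell_k(u)-D_{k+1,2}(u)\geqslant(D_{k,2}+\alpha_k\bar\ell_k)(u_{k+1})\geqslant(1-\beta)D_{k,2}(u_{k+1}).
\end{equation}

\noindent{\bf The monotone case.} Summing \eqref{EGrec} and using $\langle F(u),\bar u_k-u\rangle\leqslant-\bar\ell_k(u)$ gives
$$\sum_{k=0}^t\alpha_k\langle F(u),\bar u_k-u\rangle\leqslant D_{0,2}(u),\quad\forall u\in\cU,$$
which is \cite[Theorem 1]{ZD}.

\medskip
\noindent{\bf The weak Minty case.} Suppose that some $\hat u\in\cU_s$ satisfies $\langle F(u),u-\hat u\rangle\geqslant-\frac\rho2\|F(u)\|_*^2$ on $\cU$. Let $\omega$ have an $L_0$-Lipschitz gradient on $\RR^d$, and take $\alpha_k\equiv\frac1{2\lambda}$, $\beta=\frac12$. Such a convex function satisfies $D_\omega^{\nabla\omega(v)}(u,v)\geqslant\frac1{2L_0}\|\nabla\omega(u)-\nabla\omega(v)\|_*^2$ \cite[Theorem 5.8]{Beck}. Hence $D_{k,2}(u_{k+1})\geqslant\|F(\bar u_k)\|_*^2/(8L_0\lambda^2)$, and summing \eqref{EGrec} at $u=\hat u$ gives
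$$\Big(\frac1{L_0}-4\lambda\rho\Big)\sum_{k=0}^t\|F(\bar u_k)\|_*^2\leqslant16\lambda^2D_{0,2}(\hat u).$$
This is informative when $4\lambda\rho<1/L_0$. It is \cite[Theorem 2]{ZD} with $1/L_0$ in place of $\mu_0/L_0$, where $\mu_0$ is the strong convexity modulus of $\omega$. The two agree under the normalization $\mu_0=1$. Some normalization is needed there: replacing $(\omega,\lambda)$ by $(c\omega,\lambda/c)$ leaves the iterates unchanged, but sends the printed bound to zero as $c\to\infty$.

\end{document}
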